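# Necessary and Sufficient Conditions for Implicit Viscosity Approximation of Common Fixed Points of Nonexpansive Semigroups in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the implicit viscosity process for a nonexpansive semigroup with a common fixed point on a closed convex subset of a Hilbert space. The semigroup is averaged by arbitrary probability measures $\mu_n$, the parameters satisfy $\alpha_n\to0$, and the regularizing operator $A-\gamma f$ is hemicontinuous and $\phi$-strongly monotone, with $A$ Lipschitzian. For each nontrivial semigroup, the solutions converge strongly to the solution of the associated variational inequality, for all such operators, if and only if certain explicit measures $\nu_n$ escape to infinity and the $\nu_n$-means of every orbit converge weakly to a common fixed point. Convergence holds for all semigroups if and only if $|1-\widehat\mu_n(\xi)|/\alpha_n\to\infty$ for every $\xi\ne0$. For integral means over $[0,t_n]$, this replaces the condition $t_n\to\infty$ of Li, Huang, and Kim (2011) by the sharp condition $\alpha_n/t_n\to0$.

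## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $P_C$ be the metric projection onto $C$. In what follows, $\phi:[0,\infty)\to[0,\infty)$ denotes a nondecreasing function with $\phi(r)>0$ for $r>0$. A mapping $G$ from a convex subset of $H$ into $H$ is called

(i) *hemicontinuous* if its restriction to each line segment is continuous into the weak topology;

(ii) *$\phi$-strongly monotone* if, for all $x,y$ in its domain,
$$\langle Gx-Gy,x-y\rangle\ge\phi(\|x-y\|)\|x-y\|. \tag{1.1}$$

A mapping $f$ is *pseudocontractive* when $I-f$ is monotone, and *$\phi$-strongly pseudocontractive* when $I-f$ is $\phi$-strongly monotone.

By a *nonexpansive semigroup* on $C$ we mean a family $\Gamma=\{T(s):s\ge0\}$ of nonexpansive self-mappings of $C$ with $T(0)=I$, $T(s+t)=T(s)T(t)$, and continuous orbits $s\mapsto T(s)x$. Its set $F$ of common fixed points is closed and convex, and is assumed nonempty throughout. We also assume throughout that $\alpha_n\in(0,1)$ and $\alpha_n\to0$.

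Browder's implicit method [6] was given a viscosity form by Moudafi [14], and Marino and Xu [12] introduced a strongly positive operator $A$, with coefficient $\bar\gamma$, into it. For semigroups on $H$, this leads to the processes
$$x_n=(I-\alpha_nA)\frac1{t_n}\int_0^{t_n}T(s)x_n\,ds+\alpha_n\gamma f(x_n), \tag{1.2}$$
$$x_n=(I-\alpha_nA)T(t_n)x_n+\alpha_n\gamma f(x_n). \tag{1.3}$$
The intended limit is the point $x^*\in F$ satisfying
$$\langle (A-\gamma f)x^*,p-x^*\rangle\ge0,\qquad\forall p\in F. \tag{1.4}$$

Extending [9], Li, Huang, and Kim [10, Theorem 3.1] proved that (1.2) converges to $x^*$ when $t_n\to\infty$, $0<\gamma\le\bar\gamma$, and $f$ is Lipschitzian and $\phi$-strongly pseudocontractive with $\phi(r)\to\infty$. They also treated (1.3) when $t_n\to0$, $\alpha_n/t_n\to0$, and $T(s)\to I$ uniformly on bounded sets as $s\to0$.

More is known about the parameters in Browder's case, where $A=I$ and $f$ is constant. Long integral means go back to Shioji and Takahashi [16], and Suzuki [18] treated the mean over a fixed interval. Asymptotically invariant means are also common in viscosity methods; see, for example, [15]. For (1.3), the condition $\lim t_n=\lim\alpha_n/t_n=0$ is due to Suzuki [17] and was extended in [19]. The sharpest results known to us are the following two, both for (1.3).

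- Akiyama and Suzuki [1] showed that convergence holds for all semigroups exactly when $\{t_n\}$ is bounded and $\alpha_n/(t_n-\tau)\to0$ for each $\tau\ge0$. Their result also covers certain Banach spaces.
- López Acedo and Suzuki [11] showed that $\lim\alpha_n=\lim\alpha_n/t_n=0$ is the exact condition for the class of uniformly asymptotically regular semigroups in Hilbert spaces.

These results do not treat general averages, and they do not decide convergence for an arbitrary given semigroup. This paper settles both questions in Hilbert spaces. Let $\mu_n$ be any Borel probability measures on $[0,\infty)$, and consider
$$x_n=P_C\big[(I-\alpha_nA)S_nx_n+\alpha_n\gamma f(x_n)\big],\qquad S_nx:=\int T(s)x\,d\mu_n(s). \tag{1.5}$$
For $C=H$, this includes (1.2) and (1.3). We call $(A,\gamma,f)$ *admissible* if $A:H\to H$ is Lipschitzian, $\gamma>0$, $f:H\to H$, and $A-\gamma f$ is hemicontinuous and $\phi$-strongly monotone for some $\phi$. Put
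$$\nu_n:=\alpha_n\sum_{k=0}^\infty(1-\alpha_n)^k\mu_n^{*k}, \tag{1.6}$$
where $\mu_n^{*k}$ is the $k$th convolution power and $\mu_n^{*0}=\delta_0$.

Theorem 3.1 concerns a fixed semigroup with $F\ne C$. It states that the solutions of (1.5) converge to $x^*$ for all admissible data if and only if
$$\lim_{n\to\infty}\frac1{\alpha_n}\int\min\{s,1\}\,d\mu_n(s)=\infty \tag{1.7}$$
and the means $\int T(s)x\,d\nu_n(s)$ converge weakly to a point of $F$ for each $x\in C$.

Theorem 3.2 states that convergence holds for all semigroups if and only if
$$\lim_{n\to\infty}\frac{|1-\widehat\mu_n(\xi)|}{\alpha_n}=\infty\quad\forall\xi\in\mathbb R\setminus\{0\},\qquad\text{where }\ \widehat\mu(\xi):=\int e^{i\xi s}\,d\mu(s). \tag{1.8}$$

For a linear semigroup on $H$, Browder's approximant is itself the $\nu_n$-mean of the anchor. In that case, Fourier tests and the passage from weak to strong convergence belong to classical ergodic theory; see Blum and Eisenberg [3] and Blum and Hanson [4]. No such formula is available for a nonlinear semigroup. Instead, we show that approximate fixed points of $S_n$ are recurrent along a random walk with steps distributed as $\mu_n$. A weak limit of their smoothed orbits is then both an almost-orbit, in the sense of [13], and a bounded linear image of a unitary orbit. This makes spectral arguments applicable.

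## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence. Probability measures $\lambda_n$ on $[0,\infty)$ are said to *escape to infinity* if $\lambda_n([0,\tau])\to0$ for every $\tau>0$. Each $S_n$ is a nonexpansive self-mapping of $C$ that fixes every point of $F$.

**Lemma 2.1.** *Let $K\subset H$ be nonempty, closed, and convex, and let $G:K\to H$ be hemicontinuous and $\phi$-strongly monotone. Then*
$$\langle Gx-Gy,x-y\rangle\ge\tfrac12\phi(1)\|x-y\|^2\quad\text{whenever }\|x-y\|\ge1. \tag{2.1}$$
*Moreover, exactly one $x\in K$ satisfies $\langle Gx,z-x\rangle\ge0$ for all $z\in K$.*

*Proof.* Let $r=\|x-y\|\ge1$. Divide the segment $[y,x]$ into $N=\lfloor r\rfloor$ equal parts and apply (1.1) to each part. Summing gives $\langle Gx-Gy,x-y\rangle\ge N\phi(1)r$, which implies (2.1). Thus $G$ is coercive. By the theorem of Browder [5] and Hartman and Stampacchia [7], the variational inequality for a monotone, hemicontinuous, coercive mapping on $K$ has a solution. Uniqueness follows from (1.1). ∎

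In particular, (1.4) has a unique solution $x^*$ for admissible data.

**Lemma 2.2** (see [2] for the first assertion). *For each $x\in C$, the means $\tau^{-1}\int_0^\tau T(s)x\,ds$ converge weakly, as $\tau\to\infty$, to a point $Qx\in F$. If $\{\lambda_n\}$ escapes to infinity and $q\in F$ is a weak cluster point of $\{\int T(s)x\,d\lambda_n(s)\}$, then $q=Qx$.*

*Proof of the second assertion.* Both $\|T(s)x-q\|$ and $\|T(s)x-Qx\|$ are nonincreasing, so $\langle T(s)x,q-Qx\rangle$ has a limit as $s\to\infty$. Averaging in the two ways shows that this limit equals both $\langle q,q-Qx\rangle$ and $\langle Qx,q-Qx\rangle$. ∎

**Lemma 2.3** (see [8]). *The points $z\in C$ with $\sup_{s>0}\|T(s)z-z\|/s<\infty$ are dense in $C$.*

For $0<\varepsilon\le1$, define
$$c_n:=\frac{1-\alpha_n}{\alpha_n},\qquad\nu_n^\varepsilon:=\sum_{k=0}^\infty\frac{(\varepsilon c_n)^k}{(1+\varepsilon c_n)^{k+1}}\,\mu_n^{*k}. \tag{2.2}$$
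Then $\nu_n^1=\nu_n$, and the geometric distribution of $k$ in (2.2) has mean $\varepsilon c_n$.

**Lemma 2.4.** *For $0<\varepsilon\le1$,*
$$\varepsilon c_n(\mu_n*\nu_n^\varepsilon-\nu_n^\varepsilon)=\nu_n^\varepsilon-\delta_0,\qquad\nu_n=\varepsilon\nu_n^\varepsilon+(1-\varepsilon)\,\nu_n*\nu_n^\varepsilon, \tag{2.3}$$
$$|\widehat\nu_n|^2\le\operatorname{Re}\widehat\nu_n,\qquad|\widehat{\nu_n^\varepsilon}|\le\varepsilon^{-1}|\widehat\nu_n|. \tag{2.4}$$
*The sequence $\{\nu_n^\varepsilon\}$ escapes to infinity if and only if (1.7) holds. Condition (1.8) implies (1.7), and it is equivalent to $\widehat\nu_n(\xi)\to0$ for all $\xi\ne0$.*

*Proof.* Put $\psi_n=c_n(1-\widehat\mu_n)$. Then $\operatorname{Re}\psi_n\ge0$ and $\widehat{\nu_n^\varepsilon}=(1+\varepsilon\psi_n)^{-1}$. This gives (2.3) by uniqueness of Fourier transforms. It also gives (2.4) and the stated equivalent form of (1.8).

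Next,
$$\int e^{-s}\,d\nu_n^\varepsilon=\Big(1+\varepsilon c_n\int(1-e^{-s})\,d\mu_n\Big)^{-1}.$$
Escape to infinity means that the left side tends to zero. Since $\frac12\min\{s,1\}\le1-e^{-s}\le\min\{s,1\}$, this is equivalent to (1.7). Finally, $|1-\widehat\mu_n(1)|\le2\int\min\{s,1\}\,d\mu_n$, so (1.8) implies (1.7). ∎

The next lemma contains the recurrence estimate.

**Lemma 2.5.** *For $x\in C$, $p\in F$, and $0<\varepsilon\le1$,*
$$\|x-S_nx\|^2\le\int\|T(s)x-x\|^2\,d\mu_n(s)\le2\langle x-S_nx,x-p\rangle, \tag{2.5}$$
$$\int\|T(s)x-x\|^2\,d\nu_n^\varepsilon(s)\le6\varepsilon c_n\|x-p\|\,\|x-S_nx\|. \tag{2.6}$$

*Proof.* Put $d=T(s)x-x$. Expanding $\|T(s)x-p\|^2\le\|x-p\|^2$ gives $\|d\|^2\le-2\langle d,x-p\rangle$. Integration and Jensen's inequality give (2.5).

Now let $y=T(t)x$ and $e=T(s)y-y$. Since $e=T(t)T(s)x-T(t)x$, we have $\|e\|\le\|d\|$. Hence
$$
\begin{aligned}
\|T(s+t)x-x\|^2&=\|T(s)y-T(s)x\|^2+2\langle y-x+e-d,d\rangle+\|d\|^2\\
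&\le\|y-x\|^2+2\langle y-x,d\rangle+\|d\|^2.
\end{aligned}
$$
Integrate first in $s$ against $\mu_n$, using (2.5) and $\|y-x\|\le2\|x-p\|$. Then integrate in $t$ against $\mu_n^{*k}$. The numbers $a_k=\int\|T(t)x-x\|^2\,d\mu_n^{*k}(t)$ therefore satisfy
$$a_0=0,\qquad a_{k+1}\le a_k+6\|x-p\|\,\|x-S_nx\|.$$
Averaging over $k$ as in (2.2) proves (2.6). ∎

**Lemma 2.6.** *Let $f:H\to H$ be hemicontinuous. Let $A:H\to H$ be Lipschitzian, with $\langle Ax-Ay,x-y\rangle\ge\bar\gamma\|x-y\|^2$ for some $\bar\gamma>0$. Assume one of the following:*

(i) *$f$ is pseudocontractive and $0<\gamma<\bar\gamma$;*

(ii) *$f$ is $\phi$-strongly pseudocontractive, $0<\gamma\le\bar\gamma$, and $A$ is linear and self-adjoint.*

*Then $(A,\gamma,f)$ is admissible, and (1.5) has exactly one solution for each sufficiently large $n$.*

*Proof.* Admissibility follows from $A-\gamma f=(A-\bar\gamma I)+(\bar\gamma-\gamma)I+\gamma(I-f)$. Equation (1.5) is the variational inequality on $C$ for the hemicontinuous mapping
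$$\Phi=I-(I-\alpha_nA)S_n-\alpha_n\gamma f.$$

In case (i), let $L$ be a Lipschitz constant of $A$. Then $I-\alpha_nA$ has Lipschitz constant at most
$$(1-2\alpha_n\bar\gamma+\alpha_n^2L^2)^{1/2}\le1-\alpha_n\bar\gamma+\tfrac12\alpha_n^2L^2.$$
So $\Phi$ is strongly monotone for large $n$.

In case (ii), $\|I-\alpha_nA\|\le1-\alpha_n\bar\gamma$ once $\alpha_n\|A\|\le1$. So $\Phi$ is $\alpha_n\gamma\phi$-strongly monotone. In both cases Lemma 2.1 applies. ∎

## 3. Main Results

We begin with the criterion for an individual semigroup.

**Theorem 3.1.** *Let $\Gamma$ be a nonexpansive semigroup on $C$ with $\emptyset\ne F\ne C$. Let $\{\mu_n\}$ be Borel probability measures on $[0,\infty)$, and let $\alpha_n\in(0,1)$ tend to zero. The following statements are equivalent.*

(a) *For every admissible $(A,\gamma,f)$, every sequence satisfying (1.5) for all large $n$ converges strongly to the solution $x^*$ of (1.4).*

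(b) *For every $u\in H$, the sequence defined by*
$$u_n=P_C\big[\alpha_nu+(1-\alpha_n)S_nu_n\big] \tag{3.1}$$
*converges strongly to $P_Fu$.*

(c) *Condition (1.7) holds, and for every $x\in C$ the means $\int T(s)x\,d\nu_n(s)$ converge weakly to a point of $F$.*

(d) *If $\{x_n\}\subset C$ is bounded and $\|x_n-S_nx_n\|=O(\alpha_n)$, then all weak cluster points of $\{x_n\}$ belong to $F$.*

*Proof.* We prove (d) ⇒ (a) ⇒ (b) ⇒ (c) ⇒ (d).

**(d) ⇒ (a).** Let $L$ be a Lipschitz constant of $A$, and put
$$G=A-\gamma f,\qquad D_n=x_n-S_nx_n,\qquad r_n=\|x_n-x^*\|.$$
The variational characterization of $P_C$ gives
$$\langle D_n+\alpha_nGx_n+\alpha_n(AS_nx_n-Ax_n),\,x_n-x^*\rangle\le0.$$
By (2.5),
$$\alpha_n\langle Gx_n,x_n-x^*\rangle\le\alpha_nL\|D_n\|r_n-\tfrac12\|D_n\|^2\le\tfrac12\alpha_n^2L^2r_n^2. \tag{3.2}$$
If $r_n\ge1$, then (2.1) yields $\frac12\phi(1)r_n^2\le\frac12\alpha_nL^2r_n^2+\|Gx^*\|r_n$. Hence $\{r_n\}$ is bounded.

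For each $z\in H$, monotonicity gives
$$\langle Gx_n,z\rangle\le\langle Gx_n,x_n-x^*\rangle-\langle G(x^*+z),x_n-x^*-z\rangle.$$
The right side is bounded above in $n$, so $\{Gx_n\}$ is bounded by the uniform boundedness principle. Since $P_CS_nx_n=S_nx_n$,
$$\|D_n\|\le\alpha_n\|AS_nx_n-\gamma f(x_n)\|\le\alpha_n(\|Gx_n\|+2Lr_n)=O(\alpha_n).$$
By (d) and (1.4), $\liminf_n\langle Gx^*,x_n-x^*\rangle\ge0$. From (1.1) and (3.2),
$$\phi(r_n)r_n\le\tfrac12\alpha_nL^2r_n^2-\langle Gx^*,x_n-x^*\rangle.$$
Therefore $r_n\to0$.

**(a) ⇒ (b).** Equation (3.1) has a unique solution by the contraction principle. Apply (a) with $A=I$, $\gamma=1$, and $f\equiv u$.

**(b) ⇒ (c).** Equation (3.1) implies
$$\langle u-u_n,z-u_n\rangle\le c_n\langle u_n-S_nu_n,z-u_n\rangle,\qquad\forall z\in C. \tag{3.3}$$

Suppose that (1.7) fails. Since $F$ is closed, $F\ne C$, and orbits are bounded, Lemma 2.3 provides $z\in C\setminus F$ with $\|T(s)z-z\|\le K_1\min\{s,1\}$. Along a subsequence we then have $c_n\|z-S_nz\|\le K_2$. Put $p=P_Fz$ and $u=p+\beta(z-p)$ with $\beta>0$, so that $P_Fu=p$. Because $I-S_n$ is monotone, (3.3) gives
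$$\langle u-u_n,z-u_n\rangle\le K_2\|z-u_n\|$$
along this subsequence. In the limit, $\beta\|z-p\|\le K_2$, which is false for large $\beta$. Thus (1.7) holds.

Now fix $x\in C$ and $u\in H$, and translate so that $P_Fu=0$. Then $u_n\to0$. Put $d_n(s)=T(s)u_n-u_n$. By (2.5), and by (3.3) with $z=0$,
$$c_n\int\|d_n(s)\|^2\,d\mu_n(s)\le2\langle u-u_n,u_n\rangle\longrightarrow0. \tag{3.4}$$
Write $x(r)=T(r)x$, and define
$$m_n(r)=\int x(r+t)\,d\nu_n(t)\in C,\qquad g_n(r)=\int\|u_n-x(r+t)\|^2\,d\nu_n(t).$$
The first identity in (2.3), with $\varepsilon=1$, gives
$$
\begin{aligned}
c_n\int\big(m_n(r+s)-m_n(r)\big)\,d\mu_n(s)&=m_n(r)-x(r),\\
c_n\int\big(g_n(r+s)-g_n(r)\big)\,d\mu_n(s)&=g_n(r)-\|u_n-x(r)\|^2.
\end{aligned}\tag{3.5}
$$

Expand the inequality $\|u_n+d_n(s)-x(r+s+t)\|^2\le\|u_n-x(r+t)\|^2$, discard $\|d_n(s)\|^2$, and integrate in $t$ against $\nu_n$. We obtain
$$2\langle d_n(s),u_n-m_n(r)\rangle\le g_n(r)-g_n(r+s)+2\langle d_n(s),m_n(r+s)-m_n(r)\rangle.$$
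Multiply by $c_n$ and integrate in $s$ against $\mu_n$. By (3.5), and by (3.3) with $z=m_n(r)$,
$$
\begin{aligned}
2\langle u-u_n,m_n(r)-u_n\rangle\le{}&\|u_n-x(r)\|^2-g_n(r)\\
&+2c_n\int\|d_n(s)\|\,\|m_n(r+s)-m_n(r)\|\,d\mu_n(s).
\end{aligned}\tag{3.6}
$$

Fix $\varepsilon\in(0,1)$, and integrate (3.6) in $r$ against $\nu_n^\varepsilon$. Both $\nu_n^\varepsilon$ and $\nu_n*\nu_n^\varepsilon$ escape to infinity, and $\|x(r)\|$ converges as $r\to\infty$. Hence the integral of $\|u_n-x(r)\|^2-g_n(r)$ tends to zero.

To handle the last term of (3.6), use the identity $\|a-b\|^2=\|a\|^2-\|b\|^2-2\langle a-b,b\rangle$ together with (2.3) and (3.5):
$$
\begin{aligned}
&c_n\iint\|m_n(r+s)-m_n(r)\|^2\,d\mu_n(s)\,d\nu_n^\varepsilon(r)\\
&\quad=\frac1\varepsilon\Big(\int\|m_n\|^2\,d\nu_n^\varepsilon-\|m_n(0)\|^2\Big)-2\int\langle m_n(r)-x(r),m_n(r)\rangle\,d\nu_n^\varepsilon(r)\\
&\quad\le(\varepsilon^{-1}+2)\|x\|^2.
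\end{aligned}\tag{3.7}
$$
By (3.4), (3.7), and the Cauchy–Schwarz inequality, the integral of that last term also tends to zero. Consequently,
$$\limsup_n\Big\langle u,\int m_n\,d\nu_n^\varepsilon\Big\rangle\le0.$$

The second identity in (2.3) says that
$$m_n(0)=\varepsilon\int x(r)\,d\nu_n^\varepsilon(r)+(1-\varepsilon)\int m_n\,d\nu_n^\varepsilon.$$
So $\limsup_n\langle u,m_n(0)\rangle\le\varepsilon\|u\|\|x\|$. Letting $\varepsilon\to0$ and undoing the translation, we conclude that
$$\limsup_n\Big\langle u-P_Fu,\ \int T(s)x\,d\nu_n(s)-P_Fu\Big\rangle\le0,\qquad\forall u\in H.$$
If $v$ is a weak cluster point of these bounded means, the choice $u=v$ gives $v\in F$. Lemma 2.2 then gives $v=Qx$. This proves (c).

**(c) ⇒ (d).** Translate so that $0\in F$. Let $\{x_n\}$ be as in (d), with $\|x_n\|\le R$, and let $y$ be a weak cluster point. We pass to subsequences of $(x_n,\alpha_n,\mu_n)$ without relabelling, and first arrange that $x_n\rightharpoonup y$. By (2.6), there is a constant $K$ such that
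$$\int\|T(s)x_n-x_n\|^2\,d\nu_n^\varepsilon(s)\le K\varepsilon\qquad\text{for all $n$ and all }0<\varepsilon\le1. \tag{3.8}$$

*Step 1. The orbits of $x_n$ are asymptotically isometric.* For each integer $j\ge1$, we have $\nu_n^{1/j}([j,\infty))\ge1/2$ when $n$ is large. For such $n$, (3.8) provides $s\ge j$ with $\|T(s)x_n-x_n\|^2\le2K/j$. Along a subsequence, there are therefore times $s_n\to\infty$ with
$$\eta_n:=\|T(s_n)x_n-x_n\|\to0.$$
Put $y_n(t)=T(t)x_n$. Then $\|y_n(a+s_n)-y_n(a)\|\le\eta_n$ for all $a\ge0$. Distances do not increase under the semigroup, so for $a,b\ge0$, $p\in F$, and $0\le t\le s_n$,
$$
\begin{aligned}
0&\le\|y_n(a)-p\|-\|y_n(a+t)-p\|\le\eta_n,\\
0&\le\|y_n(a)-y_n(b)\|-\|y_n(a+t)-y_n(b+t)\|\le2\eta_n.
\end{aligned}\tag{3.9}
$$

*Step 2. A limiting almost-orbit.* Fix $h>0$, and put
$$v_n(t)=\frac1h\int_0^hy_n(t+r)\,dr.$$
These $C$-valued functions are bounded by $R$ and have Lipschitz constant at most $2R/h$. A diagonal argument gives a subsequence along which, for every $t\ge0$,
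$$v_n(t)\rightharpoonup w(t)\in C,\qquad\langle v_n(t),v_n(0)\rangle\to\kappa(t).$$
Both $w$ and $\kappa$ are Lipschitzian, and $\|w(t)\|\le R$.

Fix $z\in C$, $p\in F$, and $b,t\ge0$. Expand
$$\|T(t)z-y_n(b+r+t)\|^2\le\|z-y_n(b+r)\|^2$$
about $p$, average over $r\in[0,h]$, and let $n\to\infty$. The first line of (3.9) gives
$$
\begin{aligned}
&\|T(t)z-p\|^2-2\langle T(t)z-p,w(b+t)-p\rangle\\
&\qquad\le\|z-p\|^2-2\langle z-p,w(b)-p\rangle.
\end{aligned}\tag{3.10}
$$
For $z=w(b)$ and $p=0$, this reads
$$\|T(t)w(b)-w(b+t)\|^2\le\|w(b+t)\|^2-\|w(b)\|^2.$$
Thus the bounded function $\|w(\cdot)\|$ is nondecreasing, and
$$\Delta(b):=\sup_{t\ge0}\|T(t)w(b)-w(b+t)\|\longrightarrow0\quad(b\to\infty). \tag{3.11}$$

*Step 3. A spectral representation of $w$.* Extend $\kappa$ to an even function on $\mathbb R$. By (3.9) and polarization, $\langle v_n(a),v_n(b)\rangle\to\kappa(a-b)$ for all $a,b\ge0$. Hence $\kappa$ is positive definite. By Bochner's theorem, it is the Fourier transform of a finite symmetric positive measure $\sigma$ on $\mathbb R$.

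Let $\mathcal K$ be the real Hilbert space of complex functions $g\in L^2(\sigma)$ with $g(-\xi)=\overline{g(\xi)}$. Its inner product $\int g_1\overline{g_2}\,d\sigma$ is real. Put $e_t(\xi)=e^{it\xi}$. For finitely many real numbers $a_j$ and times $\tau_j\ge0$,
$$\Big\|\sum_ja_jw(\tau_j)\Big\|\le\lim_n\Big\|\sum_ja_jv_n(\tau_j)\Big\|=\Big\|\sum_ja_je_{\tau_j}\Big\|_{\mathcal K}.$$
So there is a linear contraction $V:\mathcal K\to H$ with $Ve_t=w(t)$ for $t\ge0$; we set it equal to zero on the orthogonal complement of these $e_t$. For every probability measure $\lambda$ on $[0,\infty)$ and every $b\ge0$,
$$\int w(b+s)\,d\lambda(s)=V(e_b\widehat\lambda). \tag{3.12}$$

Let $\chi$ be the indicator function of $\{0\}$, and put $q=V\chi$. Take $\lambda$ uniform on $[0,\tau]$ and let $\tau\to\infty$. Then $e_b\widehat\lambda\to\chi$ in $\mathcal K$, so the means in (3.12) converge to $q$. In particular, $\|q\|\le R$. Lemma 2.2 and (3.11) give
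$$\|q-Qw(b)\|\le\Delta(b). \tag{3.13}$$
Since $F$ is closed, $q\in F$.

*Step 4. Along a further subsequence,*
$$\int w(s)\,d\nu_n^\varepsilon(s)\longrightarrow q\quad\text{strongly, for every }\varepsilon\in(0,1]. \tag{3.14}$$

We may assume that $\widehat\nu_n\rightharpoonup\theta$ in the complex space $L^2(\sigma)$. Choose a Borel representative with $|\theta|\le1$, $\theta(0)=1$, and $\theta(-\xi)=\overline{\theta(\xi)}$. By (c) and Lemma 2.2,
$$\int T(s)w(b)\,d\nu_n(s)\rightharpoonup Qw(b).$$
Hence (3.11) and (3.12) give $\|V(e_b\theta)-Qw(b)\|\le\Delta(b)$. Since $e_b\chi=\chi$, (3.13) yields
$$\|V(e_b(\theta-\chi))\|\le2\Delta(b)\longrightarrow0.$$

Fix $z\in H$, and put $g=V^*z$ and $\rho=(\theta-\chi)\overline g$. The last estimate shows that
$$\int e_b\,\varphi\rho\,d\sigma\longrightarrow0\quad(b\to+\infty)$$
for $\varphi=1$. Because $e_be_t=e_{b+t}$, the same holds for every trigonometric polynomial $\varphi$. These polynomials are dense in $L^1(|\rho|\,d\sigma)$, so it holds for every bounded Borel function $\varphi$. (This is the classical argument for Rajchman measures.)

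Since $\nu_n$ escapes to infinity, Fubini's theorem now gives
$$\int\theta\varphi\rho\,d\sigma=\lim_n\int\widehat\nu_n\varphi\rho\,d\sigma=\lim_n\int\Big(\int e_b\varphi\rho\,d\sigma\Big)d\nu_n(b)=0.$$
Thus $\theta\rho=0$ almost everywhere. In other words, $V^*z$ vanishes almost everywhere on $N=\{\xi\ne0:\theta(\xi)\ne0\}$. As $z$ is arbitrary, $V$ annihilates every element of $\mathcal K$ that vanishes outside $N$.

On the symmetric set $Z=\{\xi:\theta(\xi)=0\}$, (2.4) gives
$$\int_Z|\widehat{\nu_n^\varepsilon}|^2\,d\sigma\le\varepsilon^{-2}\int_Z\operatorname{Re}\widehat\nu_n\,d\sigma\longrightarrow0.$$
The sets $\{0\}$, $N$, and $Z$ partition $\mathbb R$. Therefore
$$V\widehat{\nu_n^\varepsilon}=V\chi+V\big(1_Z\widehat{\nu_n^\varepsilon}\big)\to q,$$
which is (3.14).

*Step 5. The point $y$ belongs to $F$.* All the points $T(t)x_n$, $T(t)y$, and $w(t)$ lie within distance $2R$ of $q$. Inequality (3.10) holds for every $z\in C$ and every $t\ge0$. Applying it with $z=x_n$, $p=q$, and $b=0$, we find
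$$\langle x_n-q,w(0)-q\rangle\le\langle x_n-q,w(t)-q\rangle+4R\|T(t)x_n-x_n\|.$$
Integrate in $t$ against $\nu_n^\varepsilon$, and let $n\to\infty$. By (3.8) and (3.14), $\langle y-q,w(0)-q\rangle\le4R\sqrt{K\varepsilon}$. Letting $\varepsilon\to0$ gives
$$\langle y-q,w(0)-q\rangle\le0. \tag{3.15}$$

Put $\omega(h)=\max_{0\le r\le h}\|T(r)y-y\|$. For $0\le r\le h\le s_n$, expand $\|T(r)y-y_n(r)\|^2\le\|y-x_n\|^2$ about $q$ and use (3.9). This gives
$$\langle y-q,x_n-q\rangle\le\langle y-q,y_n(r)-q\rangle+4R\omega(h)+2R\eta_n.$$
Average over $r\in[0,h]$ and let $n\to\infty$. By (3.15),
$$\operatorname{dist}(y,F)^2\le\|y-q\|^2\le4R\omega(h).$$
Neither $y$ nor $R$ depends on $h$, and $\omega(h)\to0$ as $h\to0$. Hence $y\in F$. ∎

We next determine which parameters work for all semigroups.

**Theorem 3.2.** *Let $\{\mu_n\}$ be Borel probability measures on $[0,\infty)$, and let $\alpha_n\in(0,1)$ tend to zero. The following statements are equivalent.*

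(i) *Statement (a) of Theorem 3.1 holds for every nonexpansive semigroup with a common fixed point, on every closed convex subset of every real Hilbert space.*

(ii) *Statement (b) of Theorem 3.1 holds for the plane rotations $T(s)z=e^{i\xi s}z$, for every $\xi\ne0$.*

(iii) *Condition (1.8) holds.*

*Proof.* Clearly (i) implies (ii). For the rotation with frequency $\xi$, we have $F=\{0\}$, and the solution of (3.1) is $u_n=\widehat\nu_n(\xi)u$. So (ii) implies (iii) by Lemma 2.4.

Assume (iii). Then (1.7) holds by Lemma 2.4. In the proof of (c) ⇒ (d), the weak convergence assumption in (c) was used only in Step 4, to obtain (3.14). Under (iii), Lemma 2.4 and dominated convergence give $\widehat{\nu_n^\varepsilon}\to\chi$ in $\mathcal K$, so (3.14) follows directly from (3.12). Thus (d) holds, and hence so does (a). Neither of these two implications used $F\ne C$. ∎

For integral means, the criterion turns out to be the same for all nontrivial semigroups.

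**Corollary 3.3.** *Let $(A,\gamma,f)$ be as in Lemma 2.6, and let $\mu_n$ be uniform on $[0,t_n]$, where $t_n>0$. If $\alpha_n/t_n\to0$, then (1.5) is uniquely solvable for large $n$, and $x_n\to x^*$ strongly.*

*Conversely, suppose that $F\ne C$ and $\alpha_n/t_n\not\to0$. Then convergence to $x^*$ fails for $A=I$, $\gamma=1$, and some constant $f$.*

*Proof.* The function $k(a)=|1-(e^{ia}-1)/(ia)|$ is continuous and positive for $a\ne0$. It is asymptotic to $|a|/2$ at zero and tends to $1$ at infinity. Hence, for some $c>0$,
$$|1-\widehat\mu_n(\xi)|=k(\xi t_n)\ge c\min\{|\xi|t_n,1\}.$$
So $\alpha_n/t_n\to0$ implies (1.8), and Theorem 3.2 applies. Conversely, $\int\min\{s,1\}\,d\mu_n\le t_n$, so (1.7) forces $\alpha_n/t_n\to0$. The second assertion follows from the implication (b) ⇒ (c) of Theorem 3.1. ∎

**Corollary 3.4.** *Let $(A,\gamma,f)$ be as in Lemma 2.6. Suppose that $t_n>0$ and $t_n\to0$, and that one of the following holds:*

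(i) *$\mu_n=\delta_{t_n}$ and $\alpha_n/t_n\to0$;*

(ii) *$\mu_n=\frac12(\delta_{a_n}+\delta_{a_n+t_n})$, with arbitrary $a_n\ge0$, and $\alpha_n/t_n^2\to0$.*

*Then (1.5) is uniquely solvable for large $n$, and $x_n\to x^*$ strongly.*

*Proof.* Fix $\xi\ne0$. In case (i), $|1-\widehat\mu_n(\xi)|\sim|\xi|t_n$. In case (ii),
$$|1-\widehat\mu_n(\xi)|\ge1-|\cos(\xi t_n/2)|\sim\xi^2t_n^2/8.$$
In both cases (1.8) holds. ∎

For particular semigroups, Theorem 3.1 allows many more parameters than Theorem 3.2.

**Corollary 3.5.** *Suppose that $F\ne C$ and that every orbit of $\Gamma$ converges weakly as $s\to\infty$. Then statement (a) of Theorem 3.1 is equivalent to (1.7). For $\mu_n=\delta_{t_n}$ with $t_n>0$, it is equivalent to $\alpha_n/t_n\to0$.*

*Proof.* By Lemma 2.2, the weak limit of $T(s)x$ is $Qx\in F$. Under (1.7), $\nu_n$ escapes to infinity, so the $\nu_n$-means have the same weak limit. Thus (c) reduces to (1.7). ∎

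**Remark 3.6.** (1) Corollary 3.3 improves Theorems 3.1 and 3.2 of [10]. The times $t_n$ may be bounded or tend to zero, $f$ need only be hemicontinuous, and $\phi$ may be bounded. Corollary 3.4(i) also removes the uniform continuity hypothesis from Theorems 3.6 and 3.8 of [10]. For constant $f$ and $A=I$, that case is Suzuki's theorem [17].

(2) The estimate $\|I-\alpha A\|\le1-\alpha\bar\gamma$ used in [10] tacitly assumes that $A$ is self-adjoint. We use self-adjointness only for solvability in Lemma 2.6(ii). The convergence of solutions does not require it.

(3) Suppose that $\{\mu_n\}$ is asymptotically invariant, meaning that $\int(\varphi(s+h)-\varphi(s))\,d\mu_n\to0$ for all $h\ge0$ and all bounded continuous $\varphi$. Then $\widehat\mu_n(\xi)\to0$ for $\xi\ne0$, so (1.8) holds. It also holds for the fixed interval of [18]. For point masses, the parameters that work for all semigroups were already found in [1], and the times must then be bounded. Corollary 3.4(ii) shows that two evaluations of the semigroup permit unbounded times, although the measures are not asymptotically invariant.

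(4) If $\|T(t+h)x-T(t)x\|\to0$ as $t\to\infty$ for all $x$ and $h$, then every orbit converges weakly, by demiclosedness and Opial's lemma. Corollary 3.5 therefore extends the convergence theorem of [11]. It requires neither uniformity nor asymptotic regularity, and it admits arbitrary measures.

The following example separates these hypotheses.

**Example 3.7.** On $C=H=L^2(\mathbb R)$, define
$$(T(t)x)(r)=e^{-t}\max\{x(r-t),0\}+\min\{x(r-t),0\}.$$
This is a nonlinear nonexpansive semigroup. Every orbit converges weakly to $0$, and $F=\{0\}$.

On nonpositive functions it acts by translation, so it is not asymptotically regular. For the unit vector $x=-s^{-1/2}1_{[0,s]}$, we have $\|T(s)x-x\|=\sqrt2$, so the uniform continuity hypothesis of [10] fails as well. If $t_n\to\infty$, the condition of [1] also fails. Nevertheless, by Corollary 3.5, process (1.3) converges strongly to $0$ for all data as in Lemma 2.6 whenever $\alpha_n\to0$ and $\alpha_n/t_n\to0$.
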